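# Kullback–Leibler and Other Divergences between Latent-State Models: Approximability results

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kullback–Leibler (KL) divergence is the standard way to compare two mixture models or two hidden Markov models (HMMs), but it has no closed form. Recent work approximates the total variation distance between mixtures with small relative error in polynomial time. We determine which other $f$-divergences allow this.

(a) For general models, the KL, Hellinger, Jensen–Shannon and all other smooth divergences are NP-hard to approximate within $2^{N^{1-\delta}}$, where $N$ is the input size. This holds already for mixtures of product distributions, and KL is also inapproximable for Gaussian mixtures. Under a form of the Exponential Time Hypothesis, an $f$-divergence has a fully polynomial randomized approximation scheme exactly when an explicit condition number of $f$ grows polynomially.

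(b) If one of two HMMs has all its transition probabilities at least $\sigma$, the usual divergences can be approximated in time polynomial in $N$, $1/\sigma$ and $1/\varepsilon$. If both are stationary and have this property, so can the KL divergence rate. At a finite horizon, the polynomial dependence on $1/\sigma$ is necessary under the Exponential Time Hypothesis.

**Keywords:** Hidden Markov Models, Mixture Models, Divergences, Approximation Schemes.

## 1 Introduction

Users of mixture models and HMMs often need to compare two of them, for instance to cluster sequences or to check that a compressed model is faithful to the original. The KL divergence is the usual measure, and it is a sum over exponentially many outcomes. Two families of methods are used to evaluate it:

- **Bounds and surrogates:** Variational and matching bounds exist for Gaussian mixtures [13] and for HMMs [7]. They are fast, but come with no approximation ratio.
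- **Monte Carlo methods:** Averaging the log-likelihood ratio over samples [15] gives a small additive error. This says little when the models are close, although the order of magnitude of the divergence still matters. For example, the number of observations needed to tell two models apart is proportional to the inverse of their squared Hellinger distance.

One would therefore like a small *relative* error. For the total variation distance between mixtures of product distributions, this was recently achieved in time polynomial in all parameters [2]. Can the same be done for KL, or for other divergences? To our knowledge, this question was open for both mixtures and HMMs.

Our answer has two parts.

(a) For general models, every smooth divergence is inapproximable (Theorem 4.3), as is KL between Gaussian mixtures (Theorem 4.4). Theorem 4.6 classifies all efficiently computable $f$: the approximable divergences all stay within polynomial factors of total variation.

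(b) When one of the two models forgets its past quickly, the usual divergences have an approximation scheme, whatever the number of states (Theorem 5.1). When both do, so does the KL rate (Theorem 5.2). Theorem 5.3 gives lower bounds that match Theorem 5.1.

Earlier work is reviewed in Section 2 and notation is fixed in Section 3. Sections 4 and 5 prove (a) and (b).

## 2 Related works

We first discuss lower bounds, and then algorithms.

### 2.1 Hardness of comparing models

Lyngsø and Pedersen [18] proved that the $L_1$ and $L_\infty$ distances between HMMs are NP-hard to compute. Kiefer [16] proved that total variation is #P-hard at exponentially small additive error, and exact computation is #P-hard even for product distributions [3]. Cortes *et al.* [6] gave a polynomial algorithm for KL between unambiguous automata and proved PSPACE-hardness for general ones. Their lower bound comes from deciding whether the divergence is finite. None of these results excludes a relative approximation for models with full support.

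Our reductions use mixtures with one component per clause of a formula. This device appears in Casacuberta and de la Higuera [5]. Marzouk and de la Higuera [19] made the probability of a word an affine function of the number of clauses it satisfies, and compared the result with a memoryless model to prove that a Chebyshev distance is hard. We place the same clause mixture inside *both* models. There it hides the difference between two memoryless components everywhere except at satisfying assignments.

### 2.2 Approximation with relative error

Total variation between product distributions has a randomized scheme [10] and a deterministic one [11]. Mixtures with a fixed number of components are treated in [9, 12]. The work closest to ours is that of Bhattacharyya, Cormode, Fu and Meel [2], whose running time is also polynomial in the number of components. We claim no novelty for total variation itself. Feng and Fu [8] approximate other $f$-divergences for Ising models, which have no hidden variables.

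Like the algorithms in this line of work, ours repeatedly compresses a set of partial outcomes. It uses sensitivity sampling [17], the peeling argument of Varadarajan and Xiao [21], and barycentric spanners [1].

## 3 Definitions and Notations

**Models.** Let $\Sigma$ be a finite alphabet. A *product distribution* on $\Sigma^n$ has independent coordinates. An HMM is given by an initial distribution, a transition matrix $T$ and an emission matrix, and its first $n$ outputs define a distribution on $\Sigma^n$. A *model* is a finite mixture of product distributions and HMMs. For a prefix $u$, we write $P(u)$ for the probability that the output starts with $u$.

Parameters are fractions in binary, $n$ is in unary, and $N$ is the total size of the input pair $P,Q$. We assume that $P(x),Q(x)>0$ for all $x\in\Sigma^n$, so that all divergences are finite. We use two elementary facts.

- **(F1)** We have $P(uv)=\langle\alpha_P(u),\beta_P(v)\rangle$, where the forward and backward vectors have dimension at most $N$ and are computable in polynomial time.
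- **(F2)** Put $\ell=3N^2$. All prefix probabilities of $P$, $Q$ and their components have a common denominator at most $2^\ell$, namely the $(2n+1)$-th power of the product of the input denominators. So if $P(x)\ne Q(x)$, the larger of their two ratios lies in $[1+2^{-\ell},2^\ell]$.

**Divergences.** A *generator* is a convex, non-affine function $f:(0,\infty)\to\mathbb R$ with $f(1)=0$. We require that it can be evaluated at rationals to error $2^{-j}$ in time polynomial in $j$ and the size of the argument. It defines
$$D_f(P\|Q)=\sum_x Q(x)\,f\!\left(\frac{P(x)}{Q(x)}\right).$$
Adding a multiple of $t-1$ to $f$ leaves $D_f$ unchanged. Total variation, denoted $\tau$, has generator $|t-1|/2$. KL has generator $t\ln t-t+1$.

By convexity, the slope $s(t)=f(t)/(t-1)$ is nondecreasing. Moreover,
$$D_f(P\|Q)=\sum_{x:\,P(x)\ne Q(x)}\big(P(x)-Q(x)\big)\,s\!\left(\frac{P(x)}{Q(x)}\right).\tag{1}$$

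**Definition 3.1.** For $t>1$ and integers $b\ge1$, the *width* and the *condition number* of $f$ are
$$W(t)=s(t)-s(1/t),\qquad \kappa_f(b)=\frac{W(2^b)}{W(1+2^{-b})}.$$
We set $\kappa_f(b)=\infty$ if the denominator vanishes.

Both functions are nonnegative and nondecreasing. Since $f$ is not affine, $W(t)>0$ for large $t$. Total variation has $W=1$ and KL has $W(t)=\ln t$. By (1) and (F2),
$$W(1+2^{-\ell})\,\tau\le D_f(P\|Q)\le W(2^\ell)\,\tau.\tag{2}$$

**Approximation.** A *randomized approximation scheme* returns a value within a factor $1\pm\varepsilon$ of its target with probability at least $3/4$. It is an *FPRAS* if its running time is polynomial in $N$ and $1/\varepsilon$.

**Hypotheses.** We use the randomized Exponential Time Hypothesis (ETH) [14]: for some $\delta>0$, no randomized algorithm running in time $O(2^{\delta n})$ decides 3-SAT on $n$ variables. Its *almost-everywhere form* says that no such algorithm is correct even for infinitely many $n$.

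Throughout, $\Psi$ is a formula with $n$ variables and $m$ distinct clauses, each on three distinct variables. The number of clauses violated by $x$ is $V(x)$.

## 4 Computational results for general models

For a fixed generator $f$, we study the following problem.

**Problem.** *Relative approximation of $D_f$*
**Instance:** Two models $P,Q$ and $\varepsilon\in(0,1)$.
**Output:** A number within a factor $1\pm\varepsilon$ of $D_f(P\|Q)$.

### 4.1 The masking construction

• **Construction of a masked pair.** Let $\mu$ be a probability distribution, $H\ge0$ a function with finite mean, and $t>1$. Add one bit $y$ and define
$$P(x,y)=\frac{(H(x)+t^{y})\,\mu(x)}{Z},\qquad Q(x,y)=\frac{(H(x)+t^{1-y})\,\mu(x)}{Z},$$
where $Z=2\,\mathbb E_\mu H+t+1$. We call $H$ the *mask*.

**Proposition 4.1.** *A masked pair satisfies $\tau=(t-1)/Z$ and*
$$D_f(P\|Q)=\tau\;\mathbb E_{x\sim\mu}\,W\!\left(1+\frac{t-1}{H(x)+1}\right).$$

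*Proof.* Let $t_x=(H(x)+t)/(H(x)+1)$. At $(x,1)$, the difference $P-Q$ is $(t-1)\mu(x)/Z$ and the ratio $P/Q$ is $t_x$. At $(x,0)$, the difference has the opposite sign and the ratio is $1/t_x$. This gives $\tau$, and (1) gives $D_f$. ∎

Total variation thus depends only on the mean of the mask, whereas a smooth divergence is governed by the points where the mask is smallest.

• **Construction of the clause mask.** Given $\Psi$, a rational $t>1$ and an integer $b\ge1$, take $\mu$ uniform on $\{0,1\}^n$ and $H=(t-1)2^bV$.

**Proposition 4.2.** *The resulting $P$ and $Q$ are mixtures of $m+1$ product distributions, and their likelihood ratios lie in $[1/t,t]$. The models and the value $\tau$ are computable in time polynomial in $n$, $b$ and the size of $t$. Furthermore:*

- *if $\Psi$ is satisfiable, then $D_f(P\|Q)\ge\tau\,2^{-n}\,W(t)$;*
- *otherwise, $D_f(P\|Q)\le\tau\,W(1+2^{-b})$.*

*Proof.* The function $V$ is a sum of $m$ indicators of subcubes, each of which gives one product component. The term $t^y\mu(x)$, or $t^{1-y}\mu(x)$, gives the last component. The weights and $\tau$ are explicit, because each subcube has measure $1/8$.

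Now apply Proposition 4.1. The argument of $W$ equals $t$ at a satisfying assignment, and is at most $1+2^{-b}$ elsewhere. ∎

### 4.2 Inapproximability of smooth divergences

**Theorem 4.3.** *Let $f$ be twice differentiable at $1$, and let $0<\delta<1/2$. For mixtures of product distributions on the Boolean cube:*

1. *Approximating $D_f$ within a factor $2^{N^{1-\delta}}$ is NP-hard.*
2. *If $f$ is strictly convex, distinguishing $D_f\ge\tau^{1+\delta}$ from $D_f\le\tau^{2-\delta}$ is NP-hard. This holds even when $\tau$ is given and all likelihood ratios lie in $[1/2,2]$.*

*Proof.* Near $1$ we have $s(t)=f'(1)+O(|t-1|)$, so $W(1+2^{-b})=O(2^{-b})$.

For the first claim, fix a rational $t$ with $W(t)>0$. The two cases of Proposition 4.2 are separated by a factor $2^{b-n-O(1)}$, and $N\le b\,n^{O(1)}$. Take $b=n^C$, with $C\ge2$ so large that $N^{1-\delta}\le b/4$ for large $n$. The separation then exceeds the square of the approximation factor, so an approximation decides $\Psi$.

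For the second claim, take $t=2$ and $b=n^2$. Then $W(2)>0$ and $\tau=1/(2^bm/4+3)=2^{-(1+o(1))b}$. The two cases give $D_f\ge\tau^{1+o(1)}$ and $D_f\le\tau^{2-o(1)}$. ∎

**Remarks:**

- **The classical bounds are optimal.** Pinsker's inequality and (2) give $2\tau^2\le\mathrm{KL}\le\ell\tau$. By the second claim, it is NP-hard to tell at which end of this range KL lies. The same claim applies to the squared Hellinger, Jensen–Shannon and $\chi^2$ divergences.
- **Small divergences are unavoidable.** Log-likelihood ratios are bounded by $\ell$, so sampling approximates KL whenever it is at least inverse polynomial. Any family of hard instances must therefore contain very close pairs. The scheme of [2] for total variation handles such pairs.

### 4.3 Gaussian mixtures

**Theorem 4.4.** *For some $c>0$, it is NP-hard to approximate within a factor $2^{N^c}$ the KL divergence between two mixtures of Gaussians with diagonal covariance matrices.*

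*Proof.* Encode true by $+1$ and false by $-1$, so that each literal is a function $\pm x_i$ on $\mathbb R^n$. Let $g_1,\dots,g_{n+m}$ consist of $1-x_i^2$ for each variable and $-1-(l_1+l_2+l_3)$ for each clause $l_1\vee l_2\vee l_3$.

Take $\mu$ standard Gaussian, $t=2$, $b=n^2$ and $H=\sum_j c_je^{bg_j}$. Each $e^{bg_j}\mu$ is a multiple of a diagonal Gaussian with rational parameters. Choose $c_j\in[1,2]$ so that the mass of $c_je^{bg_j}\mu$ is a rational of polynomial size.

In the masked pair, replace $y$ by a sample from $\mathcal N(2y-1,1)$. This gives Gaussian mixtures $P',Q'$ of size $n^{O(1)}$. We keep the notation $\tau=1/Z$, a known rational.

Suppose $\Psi$ is unsatisfiable. Then $\max_jg_j(x)>1/2$ for every $x$. Indeed, otherwise all $|x_i|\ge1/\sqrt2$, and a clause violated by the signs of $x$ has $g_j(x)\ge3/\sqrt2-1>1/2$. Hence $H\ge e^{b/2}$. Data processing and Proposition 4.1 give $\mathrm{KL}(P'\|Q')\le\tau e^{-b/2}$.

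Suppose $\Psi$ is satisfiable. Under both models $x$ has density $\tau(2H+3)\mu$. Given $x$, the two laws of the last coordinate are at total variation distance $c_0/(2H(x)+3)$, where $c_0$ is the distance between $\mathcal N(1,1)$ and $\mathcal N(-1,1)$. Pinsker's inequality gives
$$\mathrm{KL}(P'\|Q')\ge\tau\,\mathbb E_\mu\frac{2c_0^2}{2H+3}.$$
Consider the box where $x$ has the signs of a satisfying assignment and $1\le|x_i|\le1+1/b$. Its measure is at least $(20b)^{-n}$. On this box every $g_j\le2/b$, so $H\le2e^2(n+m)$. Thus $\mathrm{KL}(P'\|Q')\ge\tau\,2^{-O(n\log n)}$.

The two cases are separated by a factor $2^{\Omega(n^2)}$. ∎

### 4.4 A summation scheme

All our algorithms come from the next proposition. Fix $r_0,r_1\ge1$ and let $r=\max(r_0,r_1)$. Define
$$\varphi(z)=z^{r_0}\quad(0\le z\le1),\qquad\varphi(z)=z^{r_1}\quad(z\ge1).$$
This function is nondecreasing, and $\varphi(cz)\le c^r\varphi(z)$ for $c\ge1$.

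**Proposition 4.5.** *Let $F\ge0$, $g>0$, $h>0$ and $\Gamma$ be functions on $\Sigma^n$. Suppose that we know numbers $\Lambda,d,J,\lambda\ge1$ with the following properties.*

1. *$\Lambda^{-1}F\le g\,\varphi(|\Gamma|/h)\le\Lambda F$.*
2. *For each $1\le i\le n$, we have $\Gamma(uv)=\langle\alpha(u),\beta(v)\rangle$ for $u\in\Sigma^i$ and $v\in\Sigma^{n-i}$, where $\alpha(u)\in\mathbb Q^d$.*
3. *Each $\Sigma^i$ is divided into at most $J$ classes. If $u,u'$ are in the same class, then $g(uv)\le\lambda g(u'v)$ and $h(uv)\le\lambda h(u'v)$ for all $v$.*

*Suppose also that $\alpha(u)$, the class of $u$, and $F(x)$ up to relative error $\varepsilon/4$ can be computed in time $t_{\rm ev}$. Then $\sum_xF(x)$ has a randomized approximation scheme with running time polynomial in $n,|\Sigma|,\Lambda,d,J,\lambda,t_{\rm ev}$ and $1/\varepsilon$.*

*Proof.* **Spanners.** Any finite list of nonzero vectors in $\mathbb Q^d$ contains at most $d$ vectors that express every member with coefficients in $[-2,2]$. Such a *spanner* is found in polynomial time [1]. Start from a basis chosen in the list, and swap in any vector that has a coefficient exceeding $2$ in absolute value. Each swap at least doubles the volume of the basis, so the number of swaps is polynomial in $d$ and the bit size.

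**The algorithm.** Put $B=\Lambda^2\lambda(2d\lambda)^r$ and take an integer $M\ge64nB/\varepsilon^2$ of the same order. We maintain a list of prefixes $u$ with weights $\omega(u)$ that are powers of two. The list starts as the empty word with weight $1$. Repeat the following $n$ times.

- Replace each prefix by all its one-letter extensions, with the same weight. Discard those with $\alpha(u)=0$.
- Group the prefixes by class and weight.
- In each group, remove a spanner of the vectors $\alpha(u)$ and call it layer $1$. Remove a spanner of what remains and call it layer $2$, and so on. Let $j(u)$ be the layer of $u$.
- Keep each $u$ independently with probability $\pi(u)$, the least power of two that is at least $\min(1,M/j(u))$. Divide its weight by $\pi(u)$.

Finally, return $\sum_x\omega(x)F(x)$ over the last list.

**Accuracy.** Let $G(u)=\sum_vF(uv)$, and call $S=\sum_u\omega(u)G(u)$ the value of a list. The initial value $S_0$ is the target, and the final value $S_n$ is the output. Extending prefixes preserves the value. So does discarding, since $\alpha(u)=0$ implies $G(u)=0$.

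Fix $u$ and a layer of its group with index at most $j(u)$. That layer expresses $\alpha(u)$ with coefficients in $[-2,2]$. Hence, for each $v$, it contains a prefix $u'$ with $|\Gamma(uv)|\le2d\,|\Gamma(u'v)|$. Properties 1 and 3 then give $F(uv)\le B\,F(u'v)$.

Summing over $v$ shows that $G(u)$ is at most $B$ times the sum of $G$ over that layer. There are $j(u)$ such layers, and their members all have weight $\omega(u)$. Therefore
$$j(u)\,\omega(u)\,G(u)\le BS.$$
The sampling step preserves the value in expectation, and its conditional variance is
$$\sum_u\Big(\frac1{\pi(u)}-1\Big)\big(\omega(u)G(u)\big)^2\le\sum_u\frac{j(u)}M\big(\omega(u)G(u)\big)^2\le\frac BM\,S^2.$$
It follows that $\mathbb ES_n=S_0$ and
$$\operatorname{Var}S_n\le\big((1+B/M)^n-1\big)S_0^2\le(2nB/M)\,S_0^2.$$
By Chebyshev's inequality, $|S_n-S_0|\le\varepsilon S_0/2$ with probability at least $7/8$. Evaluating $F$ to relative error $\varepsilon/4$ keeps the total relative error below $\varepsilon$.

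**Running time.** A layer index is at most $|\Sigma|^n$, so weights take at most $1+n^2\log_2|\Sigma|$ values. A layer has at most $d$ members, and $\pi(u)\le2M/j(u)$. After each round, the expected length of the list is therefore at most
$$L=J\,(1+n^2\log_2|\Sigma|)\cdot2dM\,(1+n\ln|\Sigma|).$$
We abort if a list exceeds $8nL$ after some round. By Markov's inequality, this happens with probability at most $1/8$. ∎

### 4.5 Classification of the divergences

**Theorem 4.6.** *Let $f$ be a generator.*

1. *If $\kappa_f$ is bounded by a polynomial, then $D_f$ has an FPRAS for arbitrary models.*
2. *Otherwise, under the almost-everywhere form of ETH, no randomized polynomial-time algorithm approximates $D_f$ within a factor $2$, even for mixtures of product distributions. Ordinary ETH suffices when $\log\kappa_f(b)/\log b\to\infty$.*

*Proof.* For the first claim, let $t_0=1+2^{-\ell}$ and $c=(s(t_0)+s(1/t_0))/2$. Define
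$$F=Q\,f(P/Q)-c\,(P-Q).$$
Then $\sum_xF(x)=D_f(P\|Q)$. By (F2) and the monotonicity of $s$,
$$\tfrac12W(t_0)\,|P-Q|\le F\le W(2^\ell)\,|P-Q|.$$
Apply Proposition 4.5 with $\varphi(z)=z$, $\Gamma=P-Q$, $g=W(t_0)$, $h=1$ and $J=\lambda=1$. For $\Lambda$, take a polynomial upper bound on $2\kappa_f(\ell)$. Property 2 follows from (F1), with $d\le2N$. A nonzero value of $F$ is at least $2^{-\ell-1}W(2)/\kappa_f(\ell)$, and $W(2)>0$. So $F$ can be evaluated to the required relative error in polynomial time.

For the second claim, fix a small $\delta>0$. Given $\Psi$, apply Proposition 4.2 with $b=\lceil2^{\delta n}\rceil$ and $t=2^b$. Put $A=\tau2^{-n}W(2^b)$. For large $n$, this number is positive and can be computed to within $1\%$ in time polynomial in $b$.

Call $n$ *good* if $\kappa_f(b)\ge2^{n+4}$. For good $n$, a satisfiable formula gives $D_f\ge A$ and an unsatisfiable one gives $D_f\le A/16$. A polynomial-time approximation within a factor $2$ therefore decides $\Psi$ in time $2^{O(\delta n)}$, where the implied constant does not depend on $\delta$.

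If $\log\kappa_f(b)/\log b\to\infty$, every large $n$ is good. In general, infinitely many $b'$ satisfy $\kappa_f(b')\ge(b')^{2/\delta}$. For such a $b'$, take $n=\lceil\delta^{-1}\log_2b'\rceil$. Then $\kappa_f(b)\ge\kappa_f(b')\ge2^{2(n-1)}$, so infinitely many $n$ are good. Since $\delta$ is arbitrary, the corresponding hypothesis fails. ∎

## 5 Computational results for mixing models

The hard instances above remember one clause along the whole word. We now show that the usual divergences become approximable when just one of the two models has little long-term memory.

### 5.1 Divergences at a finite horizon

A model is *$(k,\sigma)$-mixing* if it has at most $k$ components, each of which is a product distribution or an HMM with all transition probabilities at least $\sigma$. The number of states is unrestricted.

A generator is *moderate* if, after adding a rational multiple of $t-1$, it satisfies
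$$C^{-1}\varphi(|t-1|)\le f(t)\le C\,(1+|\ln t|)^C\,\varphi(|t-1|)\qquad(t>0)\tag{3}$$
for some constants $C,r_0,r_1$. The following examples are checked by comparing both sides near $0$, $1$ and $\infty$:

- KL in either direction, squared Hellinger and Jensen–Shannon, with $(r_0,r_1)=(2,1)$;
- the $\alpha$-divergences for rational $\alpha>0$, including $\chi^2$, with $(r_0,r_1)=(2,\max(\alpha,1))$.

**Theorem 5.1.** *Let $f$ be moderate, $P$ an arbitrary model and $Q$ a $(k,\sigma)$-mixing model. Then $D_f(P\|Q)$ has a randomized approximation scheme with running time polynomial in $N^k$, $1/\sigma$ and $1/\varepsilon$.*

*Proof.* Apply Proposition 4.5 with $F=Qf(P/Q)$, $\Gamma=P-Q$ and $g=h=Q$. By (3) and (F2), property 1 holds with $\Lambda=C(1+\ell)^C$. Nonzero values of $F$ are at least $2^{-O(\ell)}$, so they can be evaluated accurately. Property 2 follows from (F1).

For property 3, let the class of $u$ record, for each component $Q_j$, either that $Q_j(u)=0$ or the value $\lfloor\log_2Q_j(u)\rfloor$. There are at most $(\ell+2)^k$ classes.

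Suppose $Q_j$ is an HMM and $u,v$ are nonempty. Given $u$, each state has probability between $\sigma$ and $1$ of being the next state. Write $Q_{j,q}(v)$ for the probability of emitting $v$ from state $q$. Then
$$\sigma\,Q_j(u)\sum_qQ_{j,q}(v)\le Q_j(uv)\le Q_j(u)\sum_qQ_{j,q}(v).\tag{4}$$
So $Q_j(uv)\le(2/\sigma)\,Q_j(u'v)$ whenever $u,u'$ are in the same class. The same bound is immediate for product components and for empty $v$. Summing over the components gives property 3 with $\lambda=2/\sigma$. ∎

### 5.2 The divergence rate

**Problem.** *Relative approximation of the KL rate*
**Instance:** Two stationary HMMs $P,Q$ with positive emission probabilities and all transition probabilities at least $\sigma$, and $\varepsilon\in(0,1)$.
**Output:** A number within a factor $1\pm\varepsilon$ of $R=\lim_nK_n/n$, where $K_n$ is their KL divergence on $\Sigma^n$.

This is the quantity proposed by Juang and Rabiner [15]. Here $N$ is the size of the two HMMs.

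**Theorem 5.2.** *The KL rate has a randomized approximation scheme with running time polynomial in $N$, $1/\sigma$ and $1/\varepsilon$.*

*Proof.* We approximate the increment
$$R_n=K_{n+1}-K_n=\sum_{x\in\Sigma^n}P(x)\,\mathrm{KL}\big(P(\cdot\mid x)\,\|\,Q(\cdot\mid x)\big)$$
for a suitable $n$.

**Convergence.** We use the standard forgetting argument [4]. Conditioned on $n$ consecutive observations, the corresponding hidden states and the next one form a Markov chain. Its $n$ transition kernels have the form
$$\frac{T(q,q')\,\beta(q')}{\sum_{q''}T(q,q'')\,\beta(q'')}\ \ge\ \sigma\,\frac{\beta(q')}{\sum_{q''}\beta(q'')},$$
where $\beta$ is the likelihood of the remaining observations. These kernels do not depend on earlier observations, and each contracts total variation by a factor $1-\sigma$.

Hence observations older than the last $n$ change a next-symbol probability by at most $(1-\sigma)^n$. All next-symbol probabilities are at least $2^{-N}$. By stationarity, $|R_{n'}-R_n|\le2^{N+1}(1-\sigma)^n$ for $n'\ge n$. Thus $R$ exists and
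$$|R-R_n|\le2^{N+1}(1-\sigma)^n.\tag{5}$$

**A lower bound on the rate.** If the two processes coincide, then $R=R_n=0$. Otherwise they differ on a word $z$ whose length is at most the total number of states [20], and so at most $N$. As in (F2), $|P(z)-Q(z)|\ge\gamma$, where $\gamma=2^{-3N^2}$.

Put $L=N+\lceil\sigma^{-1}\ln(4/\gamma)\rceil$, and consider the event that the next $L$ symbols end with $z$. Each hidden chain approaches its stationary law by a factor $1-\sigma$ per step. Given any past, the event therefore has probability within $\gamma/4$ of $P(z)$ under $P$, and within $\gamma/4$ of $Q(z)$ under $Q$.

Pinsker's inequality and the chain rule give $K_{n+L}-K_n\ge\gamma^2/2$ for all $n$. So $R\ge\gamma^2/(2L)$. By (5), an explicit $n$, polynomial in $N$, $1/\sigma$ and $\log(1/\varepsilon)$, satisfies $|R-R_n|\le\varepsilon R/3$.

**Estimating the increment.** With $f(t)=t\ln t-t+1$, we have $R_n=\sum_{a\in\Sigma}\sum_xF_a(x)$, where $F_a=g\,f(1+\Gamma/h)$ and
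$$g(x)=\frac{P(x)Q(xa)}{Q(x)},\qquad h(x)=P(x)Q(xa),\qquad\Gamma(x)=P(xa)Q(x)-P(x)Q(xa).$$
We check the properties of Proposition 4.5 for each $a$.

1. The ratio $1+\Gamma/h=P(a\mid x)/Q(a\mid x)$ lies in $[2^{-N},2^N]$. So (3) gives $\Lambda=N^{O(1)}$.
2. The value $\Gamma(uv)$ is linear in $\alpha_P(u)\otimes\alpha_Q(u)$. So $d\le N^2$.
3. Classify $u$ by $\lfloor\log_2P(u)\rfloor$ and $\lfloor\log_2Q(u)\rfloor$. Then $J\le(nN+1)^2$, and (4), applied to both models, gives $\lambda=(2/\sigma)^3$.

The values of $g,h,\Gamma$ are rationals of polynomial size, so $F_a$ can be evaluated accurately. Estimate each $\sum_xF_a(x)$ to relative error $\varepsilon/3$, taking medians of independent runs to make the failure probability at most $1/(4|\Sigma|)$. Return the sum of these estimates. ∎

### 5.3 Both parameters are necessary

**Theorem 5.3.** *Under ETH, there is $\delta>0$ such that no randomized algorithm approximates KL within a factor $2$:*

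1. *in time $N^{O(1)}\sigma^{-\delta}$, for pairs of HMMs with all transition probabilities at least $\sigma$;*
2. *in time $O(N^{\delta k})$, for pairs of mixtures of at most $k$ product distributions, where $k$ is any sufficiently large constant.*

*Proof.* For the first claim, use Proposition 4.2 with $t=2$ and $b=2n$. The two cases are $\mathrm{KL}\ge\tau2^{-n}\ln2$ and $\mathrm{KL}\le\tau4^{-n}$. The value $\tau$ and all outcome probabilities are at least $2^{-O(n)}$.

Write each mixture as an HMM whose state records the component and the position. Mix every row of its transition matrix with the uniform distribution, giving the latter weight $\zeta$. Each outcome probability changes by at most $n\zeta$. If $\zeta=2^{-Cn}$ for a large constant $C$, then KL changes by at most $2^{O(n)}\zeta\le\tau4^{-n}$, and the two cases remain separated. Since $N=n^{O(1)}$ and $\sigma=2^{-O(n)}$, the claim follows.

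For the second claim, the sparsification lemma [14] lets us assume $m=O(n)$. Give each clause two new bits $e_1,e_2$ and the residual
$$\rho=l_1+l_2+l_3-1-e_1-e_2\in\{-3,\dots,2\},$$
where literals now take values in $\{0,1\}$. There are $n'=n+2m$ bits in total, and $\Psi$ is satisfiable exactly when all residuals can vanish together.

Split the clauses into $c=\lfloor(k-1)/2\rfloor$ groups of nearly equal size. For group $i$, let $L_i=\sum_j4^j\rho_{i,j}$. A nonzero residual is not divisible by $4$, so $L_i=0$ exactly when all residuals of the group vanish.

Take $\mu$ uniform, $t=2$ and
$$H=\sum_{i=1}^c\big(2^{2n'L_i}+2^{-2n'L_i}\big).$$
Each $L_i$ is affine, so the masked pair consists of mixtures of $2c+1\le k$ product distributions. Their size and construction time are $2^{O(n/k)}n^{O(1)}$.

The mask equals $2c$ at a solution and is at least $4^{n'}$ elsewhere. By Proposition 4.1, a satisfiable formula gives $\mathrm{KL}\ge\tau2^{-n'}\ln\big(1+\frac1{2c+1}\big)$, and an unsatisfiable one gives $\mathrm{KL}\le\tau4^{-n'}$. The supposed algorithm would decide $\Psi$ in time $2^{O((\delta+1/k)n)}$. This contradicts ETH for small $\delta$ and large $k$. ∎

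## 6 Conclusion and perspectives

Under almost-everywhere ETH, the condition number $\kappa_f$ determines whether an $f$-divergence between latent-state models has an FPRAS. Total variation has one, while every smooth divergence is NP-hard to approximate. For the usual divergences, this hardness requires long-term memory in both models: it disappears when one of them is an HMM whose transition probabilities are at least inverse polynomial.

Several questions remain. Our Boolean masks use components with extreme marginals, so is KL approximable for mixtures whose marginals all lie in $[1/3,2/3]$? Theorem 4.4 uses components with different variances, so does it hold for a common covariance matrix? Finally, can the schemes of Section 5 be made deterministic?
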